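# Sharp expansions and second-order inference for regression adjustment with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares adjustment in completely randomized experiments with fixed potential outcomes, $p$ regressors and maximal leverage $\kappa$. We reduce the relative remainder in Chiang, Matsushita and Otsu's (2023) expansion of the cross-fitted estimator to its exact order $\kappa$, and continue the expansion to every order. We identify the leading bias of Lei and Ding's (2021) estimator, which raises its admissible dimension from $o(n^{2/3})$ to the sharp $o(n^{3/4})$. For inference, we prove a second-order accurate normal approximation, whose variance contains a term missing from the earlier formula. HC3 intervals are guaranteed to be conservative to second order precisely when the product of the two assignment fractions is at least $1/5$. A simple correction removes this restriction.

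## 1. Introduction

Randomization allows inference on treatment effects without a model for the outcomes. In the finite population framework, which we adopt, potential outcomes and covariates are constants and only the assignment is random. Freedman (2008) questioned regression adjustment in this framework. Lin (2013) answered that, with a fixed number of covariates, fitting a separate regression in each arm cannot hurt asymptotic precision.

With many covariates, the maximal leverage $\kappa\ge p/n$ becomes the key quantity. Lei and Ding (2021) proved asymptotic normality of Lin's estimator when $\kappa p\to0$, and of a bias-corrected estimator when $\kappa^2p\log p\to0$. Chiang, Matsushita and Otsu (2023, revised version; hereafter CMO) expanded these two estimators and a cross-fitted estimator into a linear term, a quadratic term and a remainder. When $\kappa\asymp p/n$, their Theorem 1 gives normality for $p=o(n^{2/3})$ with bias correction and for $p=o(n^{3/4}/\sqrt{\log n})$ with cross-fitting. Their remainder bounds contain powers of $p$ and can exceed the quadratic term. They do not determine the distribution to second order.

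We strengthen that theorem in three ways. First, we obtain the exact order of the cross-fitted remainder and an expansion of arbitrary length, with bounds free of $p$. Second, we find the bias left by the Lei–Ding correction and give unimprovable conditions on $(\kappa,p)$ for all three estimators. Third, we prove a Berry–Esseen bound that is accurate beyond order $\kappa$, and use it to compute second-order coverage probabilities.

### 1.1. Relationship to the literature

Apart from CMO, the closest work is Song (2025). His degree-$d$ Neumann correction of Lin's estimator is asymptotically normal when $p^{d+3}(\log p)^{d+1}=o(n^{d+2})$. Like CMO and Song, we expand the inverse Gram matrix in a Neumann series, but we do not bound the terms through its operator-norm fluctuation. Our range for the Lei–Ding estimator contains Song's range for $d=1$, and our range for cross-fitting contains his range for every $d$.

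Chang, Middleton and Aronow (2024), Lu, Yang and Wang (2023) and Zhao et al. (2024) reach $p=o(n)$, and in the last two papers $p\asymp n$, with different estimators. These use the full-population Gram matrix and so avoid the random inverse that we must handle. The variance in Lu, Yang and Wang contains a leverage-weighted linear term analogous to the one found below. Kelley and Wager (2026) study second-order mean squared errors for fixed $p$ under superpopulation sampling.

Our proofs borrow several tools. Lemma 1 uses hypercontractivity and the symmetrization of Minsky and Papert (1969). Lemma 2 is an analogue, for sampling without replacement, of the $L^2$ bound for discrete Skorokhod integrals (Privault, 2008) and of stability bounds for cross-validation (Bayle et al., 2020). Lemma 3 uses Stein's exchangeable pairs, with a monotonicity argument in the spirit of Shao and Zhang (2019). The coupon collector obstruction in Theorem 2(iii) is familiar from row sampling (Tropp, 2011).

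## 2. Methodology

Unit $i=1,\dots,n$ has potential outcomes $y_i(1),y_i(0)$ and regressors $z_i\in\mathbb R^p$, which include an intercept. The matrix $Z$ with rows $z_i'$ has rank $p$. The treated set $S_1$ is uniform over subsets of size $n_1$, and its complement $S_0$ has size $n_0$. We observe $T_i=1\{i\in S_1\}$ and $Y_i=y_i(T_i)$. The target is $\tau=\mu_1-\mu_0$, where $\mu_t=n^{-1}\sum_iy_i(t)$. Put
$$
\pi_t=\frac{n_t}{n},\quad v_t=\frac{1-\pi_t}{\pi_t},\quad \xi_{ti}=\frac{1\{i\in S_t\}}{\pi_t}-1,\quad P=Z(Z'Z)^{-1}Z',\quad h_i=P_{ii},\quad \kappa=\max_ih_i .
$$

Let $\hat\beta_t$ and $\hat\beta_t^{(i)}$ be the OLS coefficients computed from $S_t$ and $S_t\setminus i$. For $i\in S_t$, let $\hat e_i=Y_i-z_i'\hat\beta_t$ and $\tilde e_i=Y_i-z_i'\hat\beta_t^{(i)}$. The estimators $\hat\tau^{\rm adj}$, $\hat\tau^{\rm bc}$ and $\hat\tau^{\rm cf}$ are the differences between the $t=1$ and $t=0$ values of
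$$
\hat\mu_t^{\rm adj}=\frac1n\sum_iz_i'\hat\beta_t,\qquad
\hat\mu_t^{\rm bc}=\hat\mu_t^{\rm adj}+\frac{v_t}{n_t}\sum_{i\in S_t}h_i\hat e_i,\qquad
\hat\mu_t^{\rm cf}=\frac1{n_t}\sum_{i\in S_t}Y_i-\frac1n\sum_i\xi_{ti}z_i'\hat\beta_t^{(i)} .
$$
The first is Lin's and the second is Lei and Ding's. CMO adapted the third from Aronow and Middleton (2013). If a Gram matrix is singular, the estimators may be defined arbitrarily.

## 3. Asymptotic theory

### 3.1. Stochastic expansion

Let $e(t)=(I-P)y(t)$ and $\mathcal E_2=\max_t\|e(t)\|^2/n$. Define
$$
s_n=\sqrt{\mathcal E_2/n},\qquad \gamma=\frac{\max_t\|e(t)\|_\infty}{\sqrt{n\mathcal E_2}},\qquad \zeta_i=\frac{T_i-\pi_1}{\sqrt{\pi_1\pi_0}},
$$
$$
a=\sqrt{v_1}\,e(1)+\sqrt{v_0}\,e(0),\qquad \rho=v_1e(1)-v_0e(0).
$$
The linear and quadratic terms of CMO are
$$
\mathcal L=\frac1n\sum_ia_i\zeta_i,\qquad \mathcal W=-\frac1n\sum_{i\ne j}P_{ij}\rho_j\zeta_i\zeta_j,
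$$
and $\sigma_L^2=\mathbb V(\sqrt n\mathcal L)=\|a\|^2/(n-1)$. With $u_i=(Z'Z)^{-1/2}z_i$, define for any set $R$ of units
$$
A_t(R)=\frac1{\pi_t}\sum_{i\in R}u_iu_i'-I,\qquad g_t(R)=\frac1{\pi_t}\sum_{i\in R}u_ie_i(t).
$$

**Assumption.**

(i) $\pi_1$ and $\pi_0$ are bounded away from zero.

(ii) $\kappa\to0$, and for some fixed $\lambda\in(0,1)$ the event $\Omega=\{I+A_t(S_t)\succeq\lambda I,\ t=0,1\}$ satisfies $\delta_n:=\mathbb P(\Omega^c)\to0$.

(iii) $\mathcal E_2>0$ and $\sigma_L^2/\mathcal E_2$ is bounded away from zero.

(iv) $\gamma\to0$.

These conditions are weaker than CMO's. Conditions (i) and (iv) are theirs, and their correlation condition implies (iii). Their condition $\kappa\log p\to0$ implies (ii), by Theorem 2(i).

Define $B^{\rm adj}$, $B^{\rm bc}$, $\mathcal V$ and $\mathcal U_k$ as the differences between the $t=1$ and $t=0$ values of
$$
B_t^{\rm adj}=-\frac{v_t}n\sum_ih_ie_i(t),\qquad
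B_t^{\rm bc}=-\frac{v_t}n\sum_i\Big\{h_i^2+v_t\sum_jP_{ij}^2(P_{ij}+h_j)\Big\}e_i(t),
$$
$$
\mathcal V_t=\frac{v_t}n\sum_i(Ph)_ie_i(t)\xi_{ti},\qquad
\mathcal U_{k,t}=\frac{(-1)^k}n\sum_i\xi_{ti}\,u_i'A_t(S_t\setminus i)^{k-1}g_t(S_t\setminus i).
$$

**Theorem 1.** *Let Assumptions (i) and (ii) hold.*

*(i) The estimators satisfy*
$$
\begin{aligned}
\hat\tau^{\rm cf}-\tau&=\mathcal L+\mathcal W+O_p(s_n\kappa),\\
\hat\tau^{\rm bc}-\tau&=B^{\rm bc}+\mathcal L+\mathcal W+O_p\big(s_n(\kappa+\kappa^2p^{1/2})\big),\\
\hat\tau^{\rm adj}-\tau&=B^{\rm adj}+\mathcal L+\mathcal W+\mathcal V+O_p\big(s_n(\kappa+\kappa^{3/2}p^{1/2})\big).
\end{aligned}
$$
*Here $\mathcal W=O_p(s_n\kappa^{1/2})$, $\mathcal V=O_p(s_n\kappa p^{1/2})$, $B^{\rm adj}=O(s_n\kappa^{1/2}p^{1/2})$ and $B^{\rm bc}=O(s_n\kappa^{3/2}p^{1/2})$.*

*(ii) For every fixed $k\ge1$, $\mathcal U_k=O_p(s_n\kappa^{k/2})$ and*
$$
\hat\tau^{\rm cf}-\tau=\mathcal L+\mathcal U_1+\dots+\mathcal U_k+O_p(s_n\kappa^{(k+1)/2}).
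$$

*(iii) Suppose also that Assumption (iii) holds, $\gamma^2=o(\kappa)$, and $\sum_ih_ia_i^2\asymp\kappa\|a\|^2$. Then $\hat\tau^{\rm cf}-\tau-\mathcal L-\mathcal W$ is not $o_p(s_n\kappa)$.*

In units of $s_n$, CMO's cross-fitted remainder is $\kappa p^{1/4}+\kappa^{3/2}p^{1/2}\log p$, and ours is $\kappa$. By part (iii), this order is exact whenever Assumption (iii) holds, the leverages are comparable, $p\to\infty$ and $\gamma\asymp n^{-1/2}$.

For the other two estimators, CMO's remainder is $\kappa p^{1/2}+\kappa^{3/2}p^{1/2}\log p$. The order $\kappa p^{1/2}$ enters our expansions only through $\mathcal V$. The sampling error of the Lei–Ding correction cancels this term, so that estimator is more accurate than was known.

Let $c_\pi=-\log\max(\pi_1,\pi_0)$.

**Theorem 2.** *Let Assumption (i) hold and fix $\epsilon>0$.*

*(i) If $\kappa\to0$ and $\kappa\log p\le c_\pi-\epsilon$, then Assumption (ii) holds with $\delta_n\le4e^{-\epsilon/(2\kappa)}$. Under Assumptions (iii) and (iv), $\sqrt n(\hat\tau-\tau)/\sigma_L\to_d N(0,1)$ for $\hat\tau^{\rm cf}$ under this leverage condition, for $\hat\tau^{\rm bc}$ if $\kappa^3p\to0$, and for $\hat\tau^{\rm adj}$ if $\kappa p\to0$.*

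*(ii) Let $J,K\to\infty$, with $4\mid K$, $(J+1)K\le n$ and $\log J=o(K)$. There are populations with $p=2J+1$, $\kappa=3/K$ and $|y_i(t)|\le1$ that satisfy Assumptions (i)–(iv), in which this limit holds for $\hat\tau^{\rm bc}$ only if $\kappa^3p\to0$, and for $\hat\tau^{\rm adj}$ only if $\kappa p\to0$.*

*(iii) For any sequence of estimators $\hat\tau$, there are populations in which $\mathbb P(|\hat\tau-\tau|>n)\to1$, although Assumptions (iii) and (iv) hold, $\kappa\sim p/n$, $\kappa\log p\le c_\pi+\epsilon$, $\|e(t)\|_\infty\le3$, and any $p$ rows of $Z$ are linearly independent.*

When $\kappa\sim p/n$, the thresholds for $\hat\tau^{\rm adj}$, $\hat\tau^{\rm bc}$ and $\hat\tau^{\rm cf}$ are therefore $n^{1/2}$, $n^{3/4}$ and $c_\pi n/\log n$. Sufficiency of the first is due to Lei and Ding. No estimator improves the constant in the last if only leverages and residuals are restricted. This is compatible with Lu, Yang and Wang, who also restrict the outcomes.

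### 3.2. Normal approximation

Define
$$
Q=\frac1n\sum_{i\ne j}P_{ij}^2\rho_i\rho_j,\qquad \sigma_W^2=\frac1n\sum_ih_i\rho_i^2+Q,\qquad
\sigma^2=\sigma_L^2+\sigma_W^2+\frac2n\sum_ih_ia_i^2 .
$$
Since $\sum_jP_{ij}^2=h_i$, we have $n|Q|\le\sum_ih_i\rho_i^2$, and hence $\sigma_W^2\ge0$. Put $\eta=\gamma+\kappa^{3/2}$.

**Theorem 3.** *Under Assumptions (i)–(iv),*
$$
\sup_x\Big|\mathbb P\big(\sqrt n(\hat\tau^{\rm cf}-\tau)\le\sigma x\big)-\Phi(x)\Big|=O(\eta+\delta_n).
$$

CMO use $\sigma_L^2+\sigma_W^2$ as the second-order variance. The additional term in $\sigma^2$ comes from the covariance between $\mathcal L$ and the remainder. With comparable leverages it has relative order $\kappa$. Thus, when $\gamma+\delta_n=o(\kappa)$, omitting it causes an error of exact order $\kappa$, whereas the error in Theorem 3 is $o(\kappa)$. We do not claim that the exponent $3/2$ is optimal.

### 3.3. Variance estimation

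Let
$$
\hat H_t=\frac1{n_t}\sum_{i\in S_t}h_i\tilde e_i^2,\qquad
\hat\rho_i=\Big(\frac{v_1T_i}{\pi_1}-\frac{v_0(1-T_i)}{\pi_0}\Big)\tilde e_i,\qquad
\hat Q=\frac1n\sum_{i\ne j}P_{ij}^2\hat\rho_i\hat\rho_j .
$$
We compare HC3, CMO's modification mHC3, and a corrected version cHC3:
$$
\hat\sigma^2_{\rm HC3}=\sum_t\frac n{n_t(n_t-1)}\sum_{i\in S_t}\tilde e_i^2,\qquad
\hat\sigma^2_{\rm mHC3}=\hat\sigma^2_{\rm HC3}+\sum_t(1-v_t)\hat H_t+\hat Q,
$$
$$
\hat\sigma^2_{\rm cHC3}=\hat\sigma^2_{\rm mHC3}-2(\hat H_1+\hat H_0).
$$
The corrections are $O(\kappa)\hat\sigma^2_{\rm HC3}$, so all three are nonnegative for small $\kappa$. With $d=e(1)-e(0)$, set
$$
\begin{aligned}
\Gamma_{\rm HC3}&=\textstyle\sum_i(1+2h_i)d_i^2+\sum_ih_ia_i^2-nQ,\\
\Gamma_{\rm mHC3}&=\textstyle\sum_i(1+2h_i)d_i^2+\sum_ih_i\{e_i(1)+e_i(0)\}^2,\\
\Gamma_{\rm cHC3}&=\textstyle\sum_i(1+h_i)d_i^2 .
\end{aligned}
$$

**Theorem 4.** *Under Assumptions (i)–(iv), for each of these variance estimators and any fixed $x>0$ and $r\in(0,1)$,*
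$$
\mathbb P\big(\sqrt n|\hat\tau^{\rm cf}-\tau|\le x\hat\sigma_j\big)=2\Phi\Big(x\sqrt{1+\Gamma_j/(n\sigma^2)}\Big)-1+O(\eta^r+\delta_n).
$$

**Corollary 1.** *Consider intervals of nominal level $1-\alpha$, and populations satisfying Assumptions (i)–(iv), $\delta_n=o(\kappa)$ and $\gamma=O(\kappa^{1+\epsilon})$ for some $\epsilon>0$.*

*(i) The mHC3 and cHC3 intervals have coverage at least $1-\alpha-o(\kappa)$. If $e(1)=e(0)$, cHC3 has coverage $1-\alpha+o(\kappa)$.*

*(ii) If $\pi_1\pi_0\ge1/5$, HC3 has coverage at least $1-\alpha-o(\kappa)$. If $\limsup\pi_1\pi_0<1/5$, there are such populations, with no treatment effect, in which its coverage is eventually below $1-\alpha-c\kappa$ for some $c>0$.*

HC3 is thus safe to second order for treated fractions between about $0.276$ and $0.724$. The cHC3 interval is safe for all fractions and is never longer than the mHC3 interval.

## Appendix A. Mathematical appendix

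**Notation.** The symbol $\lesssim$ means an inequality for large $n$, up to a constant that depends only on the assumptions and on fixed degrees and moment orders. We rescale so that $n\mathcal E_2=1$. Then $s_n=1/n$, $\|e(t)\|\le1$, $\|e(t)\|_\infty\le\gamma$ and $\gamma\ge n^{-1/2}$. In A.1.3 and A.3 we instead take $\|a\|=1$, which under Assumption (iii) changes only constants. Explicit examples are not rescaled.

Single-arm calculations are written for $t=1$ with the subscript dropped. The control arm follows by exchanging labels. Let $U$ have rows $u_i'$, let $D_x=\operatorname{diag}(x)$, and let $\circ$ be the entrywise product. We use
$$
U'U=I,\quad UU'=P,\quad U'e=0,\quad \|h\|^2\le\kappa p,\quad |P_{ij}|\le\kappa,\quad \|P\circ P\|_{\rm op}\le\kappa .
$$
Write $\xi_i=\sqrt v\,\zeta_i$ and $w_i=1+\xi_i$. Then $A=A(S)=\sum_i\xi_iu_iu_i'$ and $g=g(S)=\sum_i\xi_iu_ie_i$, and $\|A\|_{\rm op}+\|g\|\lesssim1$ for every $S$. For an $\mathbb R^p$-valued set function $b$, put
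$$
\mathcal I(b)=\sum_i\xi_iu_i'b(S\setminus i),\qquad |\nabla b|^2(R)=\sum_{j\notin R}\|b(R\cup j)-b(R)\|^2 .
$$

Let $\mathbb E_k$ denote expectation for a uniform set of size $k$, so that $\mathbb E=\mathbb E_{n_1}$. Let $\mathbb E^*$ denote expectation for independent Bernoulli$(\pi_1)$ assignments, and put $\|F\|_*^2=\mathbb E^*\|F\|^2$.

A *polynomial* is a function of $\zeta$ of bounded degree, written in multilinear form, with values in a Euclidean space of any dimension. Let $\partial_i$ be its derivative in $\zeta_i$, and $\partial_a=\sum_ia_i\partial_i$. The two values of $\zeta_i$ differ by $\omega=(\pi_1\pi_0)^{-1/2}$, so
$$
\partial_i(FG)=(\partial_iF)G+F\partial_iG+\omega(1-2T_i)\,\partial_iF\,\partial_iG. \tag{A.1}
$$

Finally, $X=O_*(r)$ means that $(\mathbb E[\|X\|^q1_\Omega])^{1/q}\lesssim r$ for every fixed $q$. Such bounds multiply, by Hölder's inequality. Uniform bounds $X_i=O_*(r_i)$ give $(X_i)_i=O_*(\|r\|)$, by Minkowski's inequality. By Lemma 1 in A.6, every polynomial satisfies $F=O_*(\|F\|_*)$. Since $\|g\|_*^2=v\sum_ih_ie_i^2$, the same lemma gives
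$$
\|A^kg\|_*\lesssim\kappa^{(k+1)/2},\qquad \|A^ku_i\|_*\lesssim\kappa^{k/2}h_i^{1/2},\qquad \|n\mathcal U_k\|_*\lesssim\kappa^{k/2}. \tag{A.2}
$$

### A.1. Proof of Theorem 1

#### A.1.1. Proof of (ii)

On $\Omega$, $I+A(S\setminus i)\succeq(\lambda/2)I$ for all $i$ once $n$ is large. Substituting $y=Py+e$ gives
$$
n(\hat\mu^{\rm cf}-\mu)=\xi'e-\mathcal I\big((I+A)^{-1}g\big).
$$
Fix a smooth, compactly supported $\psi$ with $\psi(x)=1/(1+x)$ whenever $\lambda/2\le1+x\le\sup_n\pi^{-1}$. On $\Omega$,
$$
n(\hat\mu^{\rm cf}-\mu)=\xi'e+\sum_{j=1}^k(-1)^j\mathcal I(A^{j-1}g)-(-1)^k\mathcal I(b),\qquad b=\psi(A)F,\quad F=A^kg .
$$

To bound $\mathcal I(b)$, fix $R$ and write $A=A(R)$ and $A^{+j}=A+u_ju_j'/\pi$. Duhamel's formula gives, for any vector $x$ and real $s$,
$$
\|(e^{\mathrm isA^{+j}}-e^{\mathrm isA})x\|\le\frac{|s|\sqrt\kappa}{\pi}\int_0^1|u_j'e^{\mathrm irsA}x|\,dr .
$$
Since $U'U=I$, the $\ell^2$ norm of the left side over $j$ is at most $|s|\sqrt\kappa\|x\|/\pi$. Integrating against the Fourier transform of $\psi$ yields
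$$
\sum_{j\notin R}\|\{\psi(A^{+j})-\psi(A)\}x\|^2\lesssim\kappa\|x\|^2 .
$$
Now
$$
b(R\cup j)-b(R)=\psi(A^{+j})\{F(R\cup j)-F(R)\}+\{\psi(A^{+j})-\psi(A)\}F(R).
$$
Therefore, at every set,
$$
\|b\|^2+|\nabla b|^2\lesssim\|F\|^2+\sum_j\|\partial_jF\|^2 .
$$
Lemma 2, Lemma 1(a),(e) and (A.2) give $\mathbb E\,\mathcal I(b)^2\lesssim\kappa^{k+1}$. Combining the arms,
$$
\mathbb E\Big[n^2\Big(\hat\tau^{\rm cf}-\tau-\mathcal L-\sum_{j\le k}\mathcal U_j\Big)^21_\Omega\Big]\lesssim\kappa^{k+1}. \tag{A.3}
$$
Together with (A.2) and $\delta_n\to0$, this proves (ii).

#### A.1.2. Proof of (i)

Because $g(S\setminus i)=\sum_{j\ne i}\xi_ju_je_j-u_ie_i$,
$$
n\mathcal U_1=n\mathcal W+\sum_ih_ia_i\zeta_i. \tag{A.4}
$$
The last sum is $O_*(\kappa)$, which gives the claims for $\hat\tau^{\rm cf}$ and $\mathcal W$.

We next compare $\hat\mu^{\rm bc}$ with $\hat\mu^{\rm cf}$ on $\Omega$. Put $M=(I+A)^{-1}$, and extend this arm's residuals to all units by $\hat e=e-UMg$. Since $Mg=g-MAg$, (A.2) gives
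$$
\hat e=e+O_*(\kappa^{1/2}),\qquad \hat e=e-Ug+O_*(\kappa). \tag{A.5}
$$
Let $m_i=u_i'Mu_i$ and $\ell_i=m_i/(1-m_i/\pi)$, so that $0\le\ell_i\lesssim h_i$. The leave-one-out identity reads $\tilde e_i=\hat e_i(1+\ell_i/\pi)$ for $i\in S$. Also $\sum_{i\in S}\hat e_i=0$ implies $n(\hat\mu^{\rm adj}-\mu)=\xi'\hat e$. Hence $n(\hat\mu^{\rm cf}-\hat\mu^{\rm adj})=v\sum_iw_i\ell_i\hat e_i$, and
$$
n(\hat\mu^{\rm bc}-\hat\mu^{\rm cf})=-v\sum_iw_i(\ell_i-h_i)\hat e_i. \tag{A.6}
$$

Let $\alpha_i=u_i'Au_i=\sum_jP_{ij}^2\xi_j$, for which $\|\alpha_i\|_*\lesssim\kappa^{1/2}h_i$. We have $M=I-A+A^2-AMA^2$ and $\ell_i=m_i+m_i^2/\pi+O(h_i^3)$. So, by (A.2),
$$
\ell_i-h_i=-\alpha_i+\|Au_i\|^2+h_i^2/\pi+O_*(\kappa^{3/2}h_i). \tag{A.7}
$$
Insert (A.5) and (A.7) into the sum in (A.6). By Cauchy–Schwarz, up to $O_*(\kappa^{3/2}\|h\|)$ that sum equals
$$
\sum_iw_ie_i(h_i^2/\pi-\alpha_i)+\sum_iF_i+\sum_i\xi_iF_i,\qquad F_i=\alpha_iu_i'g+e_i\|Au_i\|^2. \tag{A.8}
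$$
The first two sums in (A.8) add up to
$$
\frac1\pi\sum_ih_i^2e_i+\xi'\Big\{\frac1\pi D_h^2e-(P\circ P)e\Big\}+\xi'N\xi,
$$
where
$$
N=-D_e(P\circ P)+(P\circ P)PD_e+P\circ(PD_eP).
$$
The linear term is $O_*(\kappa)$, and $\|N\|_F\le3\kappa$. By Lemma 1(c), $\xi'N\xi=v\operatorname{tr}N+O_*(\kappa)$, where
$$
\operatorname{tr}N=-\sum_ih_i^2e_i+\sum_{i,j}P_{ij}^2(P_{ij}+h_j)e_i .
$$

For the third sum in (A.8), $\sum_iF_i^2\lesssim\kappa^2$ at every assignment. Moreover, (A.1) gives
$$
|\partial_iF_i|\lesssim h_i^2|u_i'g|+h_i|\alpha_ie_i|+h_i^3|e_i|,
$$
so $\big\|\sum_i|\partial_iF_i|\big\|_*\lesssim\kappa^{3/2}\|h\|$. By Lemma 1(b), the third sum is $O_*(\kappa+\kappa^{3/2}\|h\|)$. As $1/\pi-v=1$, we conclude that
$$
n(\hat\mu^{\rm bc}-\hat\mu^{\rm cf})=nB_1^{\rm bc}+O_*(\kappa+\kappa^2p^{1/2}).
$$

Finally, $n(\hat\mu^{\rm adj}-\hat\mu^{\rm bc})=-v\sum_iw_ih_i\hat e_i$. By (A.5), this equals
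$$
-vh'e+vh'Ug-v\xi'D_he+v(U'D_h\xi)'g+O_*(\kappa\|h\|).
$$
The first two terms are $nB_1^{\rm adj}$ and $n\mathcal V_1$. The third is $O_*(\kappa)$. The fourth is $O_*(\kappa^{3/2}p^{1/2})$, because $\|U'D_h\xi\|_*^2=v\sum_ih_i^3\le v\kappa^2p$.

The stated orders follow from $|(Ph)_i|\le\sqrt\kappa\|h\|$, from $\sum_jP_{ij}^2|P_{ij}+h_j|\le2\kappa h_i$, and from Cauchy–Schwarz.

#### A.1.3. Proof of (iii)

We first derive two bounds that need only Assumptions (i)–(iii). For a polynomial $b$, we have $b(S\setminus i)=b-\omega T_i\partial_ib$. Differentiating $\mathcal I(b)$ term by term and using $U'a=0$ gives
$$
\partial_a\mathcal I(b)=\mathcal I(\partial_ab)-\sum_ia_i(1+2\xi_i)u_i'\partial_ib .
$$
Thus $\|\partial_a\mathcal I(b)\|_*\lesssim\|\partial_ab\|_*+\sqrt\kappa\|b\|_*$, by Lemma 1(a),(d). For $b=Ag$ and any vector $x$, (A.1) gives
$$
\sum_ix_i\partial_ib=\sqrt v\,(U'D_xUg+AU'D_xe)+v\omega\sum_i(1-2T_i)x_ih_ie_iu_i .
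$$
Taking $x=a$ shows that $\|\partial_ab\|_*\lesssim\gamma\sqrt\kappa$. Taking $x=T$ shows that $\|\sum_{i\in S}\partial_ib\|\lesssim1$. With the mean bound in Lemma 2, we obtain
$$
\|\partial_a(n\mathcal U_2)\|_*\lesssim\gamma\sqrt\kappa+\kappa^{3/2},\qquad |\mathbb E[n\mathcal U_2]|\lesssim n^{-1/2}. \tag{A.9}
$$

Let $L=a'\zeta$ and $G=\sum_ih_ia_i\zeta_i+n\mathcal U_2$. By (ii) and (A.4),
$$
n(\hat\tau^{\rm cf}-\tau-\mathcal L-\mathcal W)=G+O_p(\kappa^{3/2}).
$$
Lemma 3(a), (A.9) and $\gamma^2=o(\kappa)$ give $\mathbb E[LG]=\sum_ih_ia_i^2+o(\kappa)\asymp\kappa$. Hence $\mathbb EG^2\gtrsim\kappa^2$, while $\mathbb EG^4\lesssim\kappa^4$ by Lemma 1(e). The Paley–Zygmund inequality shows that $G$ is not $o_p(\kappa)$. ∎

### A.2. Proof of Theorem 2

#### A.2.1. Proof of (i)

For independent symmetric random matrices $X_i$ and $\theta>0$, Theorem 3.6 of Tropp (2012) states that
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge x\Big)\le e^{-\theta x}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\theta X_i}\Big).
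$$
Apply this under Bernoulli assignment with $X_i=-T_iu_iu_i'$ and $\theta=s/\kappa$. The function $x\mapsto\log(\pi_0+\pi_1e^{-\theta x})$ is convex and vanishes at zero. Therefore $\log\mathbb E^*e^{\theta X_i}\preceq\kappa^{-1}\log(\pi_0+\pi_1e^{-s})u_iu_i'$, and
$$
\mathbb P^*\Big(\lambda_{\min}\Big(\sum_iT_iu_iu_i'\Big)\le\lambda\Big)\le p\exp\Big\{\frac{s\lambda+\log(\pi_0+\pi_1e^{-s})}\kappa\Big\}.
$$
Choose $s$ large, and then $\lambda$ small, so that the numerator is at most $-c_\pi+\epsilon/2$. The bound is then at most $e^{-\epsilon/(2\kappa)}$.

The event is decreasing in $S$, and $n_1$ is a median of the binomial variable $|S|$. Its probability under complete randomization is therefore at most twice as large. Adding the two arms bounds $\delta_n$.

Each of $\kappa^3p\to0$ and $\kappa p\to0$ implies $\kappa\to0$ and $\kappa\log p\to0$. The limits now follow from Theorem 1 and Lemma 3(b) with $G=0$.

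#### A.2.2. Proof of (ii)

Form $J$ blocks of size $K$. Within each block, let $x_i$ equal $-\sqrt2,0,\sqrt2$ in proportions $\frac14,\frac12,\frac14$. The regressors are the intercept, the $J$ block indicators and their products with $x_i$. Within a block, $P_{ij}=(1+x_ix_j)/K$. The remaining units have leverage at most $1/K$, so $\kappa=3/K$.

Set $y(0)=0$. Set $y_i(1)=x_i^2-1$ in the blocks and zero elsewhere. Then $e(1)=y(1)$, $ns_n=\sqrt{JK}$, and all four assumptions hold. Within each block,
$$
\sum_ih_ie_i=1,\qquad \sum_ih_i^2e_i=\frac4K,\qquad \sum_{i,j}P_{ij}^3e_i=\sum_{i,j}P_{ij}^2h_je_i=\frac3K .
$$
Consequently,
$$
B^{\rm adj}/s_n=-v_1\sqrt{J/K},\qquad B^{\rm bc}/s_n=-v_1(4+6v_1)\sqrt{J/K^3}.
$$
For either estimator, Theorem 1 gives $\hat\tau-\tau=\mathcal L+B+o_p(s_n+|B|)$ with the corresponding bias $B$. The normal limit therefore requires $B/s_n\to0$.

#### A.2.3. Proof of (iii)

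By symmetry, take $\pi_1\le\pi_0$. Let $K=\lceil\log n/(c_\pi+\epsilon/2)\rceil$ and $p=\lfloor n/K\rfloor$. Let $Z^0$ consist of the intercept and the indicators of $p-1$ disjoint cells of size $K$. Obtain $Z$ by a generic perturbation of the indicator columns, so that any $p$ rows are independent. Take the perturbation so small that entries of $Z^0$ change by at most $n^{-6}$ and entries of the projection matrix by at most $n^{-2}$. Then $\kappa\sim1/K$, and the leverage claims hold.

A given cell has no treated unit with probability $\prod_{j<K}(n_0-j)/(n-j)\sim\pi_0^K$. These events are pairwise negatively correlated, and $p\pi_0^K\to\infty$. By Chebyshev's inequality, some cell has no treated unit with probability tending to one.

Put $y(0)=0$ and $y(1)=\varepsilon+Z\beta$, where the $\varepsilon_i$ are uniform on $[-1,1]$ and the $\beta_j$ are uniform on $[-n^3,n^3]$, all independently. Fix an assignment that leaves cell $j$ untreated.

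If the outcomes were generated with $Z^0$, the observations would not involve $\beta_j$, whereas $\tau$ would have slope $K/n$ in $\beta_j$. The event $|\hat\tau-\tau|\le n$ would then have probability at most $1/n$. Replacing $Z^0$ by $Z$ shifts each outcome by at most $n^{-2}$, which changes the law of $y(1)$ by at most $1/n$ in total variation. Hence $\mathbb P(|\hat\tau-\tau|\le n)\to0$ on average over the outcomes.

Finally, $e(1)=(I-P)\varepsilon$ has entries bounded by $3$. Since $\mathbb E[\varepsilon'P\varepsilon]=p/3=o(n)$, it satisfies $\|e(1)\|^2\ge n/4$ with probability tending to one. Markov's inequality yields fixed outcomes with all the stated properties. ∎

### A.3. Proof of Theorem 3

Write $W=n\mathcal W=\zeta'C\zeta$, where $C_{ii}=0$ and $C_{ij}=-P_{ij}(\rho_i+\rho_j)/2$ otherwise. Using $P\mathbf 1=\mathbf 1$ and $P\rho=0$, we have
$$
\|C\|_{\rm op}\lesssim\gamma,\qquad (C\mathbf 1)_i=(h_i-\tfrac12)\rho_i,\qquad 2\|C\|_F^2=n\sigma_W^2+O(\kappa^2).
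$$
Exchangeability and the identities $\sum_i\zeta_i=0$ and $\sum_i\zeta_i^2=n$ give
$$
\mathbb E\zeta_1\zeta_2=-\tfrac1{n-1},\quad \mathbb E\zeta_1^2\zeta_2^2=1+O(n^{-1}),\quad \mathbb E\zeta_1^2\zeta_2\zeta_3=O(n^{-1}),\quad \mathbb E\zeta_1\zeta_2\zeta_3\zeta_4=O(n^{-2}).
$$
In $\mathbb EW^2$, the last three moments have coefficients
$$
2\|C\|_F^2,\qquad 4\|C\mathbf 1\|^2-4\|C\|_F^2=O(1),\qquad (\mathbf 1'C\mathbf 1)^2-4\|C\mathbf 1\|^2+2\|C\|_F^2=O(n).
$$
Thus
$$
\mathbb EW=O(n^{-1/2}),\qquad \mathbb EW^2=n\sigma_W^2+O(\eta),\qquad \|\partial_aW\|_*=2\|Ca\|\lesssim\gamma. \tag{A.10}
$$

Let $L=a'\zeta$, $\nu=\sum_ih_ia_i^2\le\kappa$, and
$$
G=\frac1{1+\nu}\Big(\sum_{k=1}^4n\mathcal U_k-\nu L\Big).
$$
By (A.3) with $k=4$, we have $|n(\hat\tau^{\rm cf}-\tau)-(1+\nu)(L+G)|\le\kappa^{3/2}$ outside an event of probability $O(\kappa^2+\delta_n)$.

The linear form $\sum_ih_ia_i\zeta_i-\nu L$ has mean zero and is annihilated by $\partial_a$. The terms $n\mathcal U_3$ and $n\mathcal U_4$ have norm $O(\kappa^{3/2})$. So (A.4), (A.9), (A.10) and Lemma 1 give
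$$
\|\partial_aG\|_*+|\mathbb EG|\lesssim\eta .
$$
Also $\|G-W\|_*\lesssim\kappa$ and $\|W\|_*\lesssim\sqrt\kappa$. Hence $\mathbb EG^2=n\sigma_W^2+O(\eta)$ and $\mathbb E|G|^3\lesssim\eta$. Lemma 3(b) and Taylor's theorem now give, uniformly in $x$,
$$
\mathbb P(L+G\le x)=\Phi(x)+\tfrac12n\sigma_W^2\Phi''(x)+O(\eta)=\Phi\Big(x\big/\sqrt{1+n\sigma_W^2}\Big)+O(\eta).
$$
Since $(1+\nu)^2(1+n\sigma_W^2)=n\sigma^2+O(\kappa^2+n^{-1})$, the theorem follows. ∎

### A.4. Proof of Theorem 4

The normal equations give $\sum_iw_i\hat e_i^2=\sum_iw_ie_i^2-g'Mg$. By Lemma 1 and (A.2), $\sum_iw_ie_i^2=\|e\|^2+O_*(\gamma)$ and
$$
g'Mg=\xi'D_ePD_e\xi+O_*(\kappa^{3/2})=v\sum_ih_ie_i^2+O_*(\eta).
$$
For $i\in S$, $\tilde e_i^2=\hat e_i^2\{1+2\ell_i/\pi+O(\kappa^2)\}$. By (A.5) and (A.7), $\sum_iw_i\ell_i\hat e_i^2=\sum_ih_ie_i^2+O_*(\eta)$. As $2/\pi-v=2+v$,
$$
n\hat\sigma^2_{\rm HC3}=\sum_t\frac1{\pi_t}\sum_i\{1+(2+v_t)h_i\}e_i(t)^2+O_*(\eta).
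$$

The vector $(\tilde e_i-e_i(T_i))_i$ is $O_*(\sqrt\kappa)$. It follows that $n\hat H_t=\sum_ih_ie_i(t)^2+O_*(\eta)$. It also follows that $\hat\rho=\rho+D_\chi\zeta+O_*(\sqrt\kappa)$, where $\chi=v_1^{3/2}e(1)+v_0^{3/2}e(0)$. The matrix $N=P\circ P-D_h^2$ has zero diagonal and $\|N\|_{\rm op}\le\kappa$. Since $\|D_\chi N\rho\|+\|D_\chi ND_\chi\|_F\lesssim\gamma$, Lemma 1(c) gives $n\hat Q=nQ+O_*(\eta)$.

Because $v_1v_0=1$,
$$
\sum_t\frac{e_i(t)^2}{\pi_t}=a_i^2+d_i^2,\qquad \sum_t\frac{v_te_i(t)^2}{\pi_t}=a_i^2+\rho_i^2,
$$
$$
a_i^2+\sum_t(1-v_t)e_i(t)^2=\{e_i(1)+e_i(0)\}^2 .
$$
Substitution yields $n\hat\sigma_j^2=n\sigma^2+\Gamma_j+O_*(\eta)$ for all three estimators, and $n\sigma^2+\Gamma_j\asymp1$. By Markov's inequality with $q\ge1/(1-r)$, the error exceeds $\eta^r$ with probability $O(\eta+\delta_n)$. Theorem 3 completes the proof. ∎

### A.5. Proof of Corollary 1

For $r$ close to one, the error in Theorem 4 is $o(\kappa)$. This proves (i).

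For (ii), let $\theta=\sqrt{v_1}-\sqrt{v_0}$. Then $\rho=\theta a+d$ and $\theta^2=1/(\pi_1\pi_0)-4$. If $\pi_1\pi_0\ge1/5$, then $\theta^2\le1$, and $nQ\le\sum_ih_i\rho_i^2$ gives
$$
\Gamma_{\rm HC3}\ge\sum_i(d_i^2-2\theta h_ia_id_i)\ge-\kappa^2\|a\|^2 .
$$
This proves the coverage bound.

For the converse, take $J$ blocks of size $K\asymp n^{1/4}$, with $J$ and $K$ even and $JK\sim n$. Besides the intercept, each block has one regressor, which equals $1$ on half of the block, $-1$ on the other half, and zero elsewhere. Let $y(1)=y(0)=e$, where $e$ equals $1$ on half of the blocks, $-1$ on the other blocks, and zero on any remaining units.

Then $Pe=0$, $\kappa=1/K+1/n$ and $\gamma\asymp\kappa^2$, so the hypotheses hold. Moreover,
$$
\sum_ih_ie_i^2=J+O(1),\qquad \sum_{i,j}P_{ij}^2e_ie_j=\|U'D_eU\|_F^2=J,\qquad \sum_ih_i^2e_i^2=o(J).
$$
Since $a=\omega e$ and $\rho=\theta a$, we get $\Gamma_{\rm HC3}/(n\sigma^2)=\{1-\theta^2+o(1)\}\kappa$. Here $\liminf\theta^2>1$, and Theorem 4 gives the claim. ∎

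### A.6. Auxiliary lemmas

The lemmas require only Assumption (i).

**Lemma 1.** *For polynomials $F,F_i$ and a fixed matrix $N$:*

*(a) $\sum_i\|\partial_iF\|_*^2\lesssim\|F\|_*^2$.*

*(b) $\|\sum_i\zeta_iF_i\|_*\lesssim(\sum_i\|F_i\|_*^2)^{1/2}+\|\sum_i\zeta_i^2\partial_iF_i\|_*$.*

*(c) $\|\zeta'N\zeta-\operatorname{tr}N\|_*\lesssim\|N\|_F$.*

*(d) If $F$ is $\mathbb R^p$-valued, then $\|AF\|_*\lesssim\sqrt\kappa\|F\|_*$ and $\|\mathcal I(F)\|_*\lesssim\|F\|_*$.*

*(e) For fixed $q$ and $|k-n_1|\le2$, $(\mathbb E_k\|F\|^q)^{1/q}\lesssim\|F\|_*$.*

*Proof.* The multilinear monomials in $\zeta$ are orthonormal under $\mathbb E^*$, and $\zeta_i^2-1$ is a bounded multiple of $\zeta_i$. This gives (a) and (c).

For (b), write $F_i=F_i^0+\zeta_i\partial_iF_i$, where $F_i^0$ is free of $\zeta_i$ and $\|F_i^0\|_*\le\|F_i\|_*$. Each monomial of $\sum_i\zeta_iF_i^0$ arises from boundedly many indices $i$, so Cauchy–Schwarz gives the claim.

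For (d), apply (b) with $F_i=u_iu_i'F$. We have $\sum_i\|F_i\|^2\le\kappa\|F\|^2$. Also $\|\sum_i\zeta_i^2u_iu_i'\partial_iF\|^2\lesssim\kappa\sum_i\|\partial_iF\|^2$, because $\|U\|_{\rm op}=1$. Part (a) gives the first bound. For the second, take $F_i=u_i'(F-\omega T_i\partial_iF)$, which is free of $\zeta_i$, and use (a) again.

For (e), we may take $q$ even. Since $\mathbb E_k[T_1\cdots T_j]=\binom kj/\binom nj$, the function $\phi(k)=\mathbb E_k\|F\|^q\ge0$ agrees on $\{0,\dots,n\}$ with a polynomial in $k$ of bounded degree $m$. Its $(m+1)$-th difference with any step $s$ vanishes, so
$$
\phi(k)\le2^{m+1}\sum_{j=1}^{m+1}\phi(k+js).
$$
Average over the integers $1\le s\le\sqrt n$. Every size $k+js$ has binomial probability $\gtrsim n^{-1/2}$, so $\phi(k)\lesssim\mathbb E^*\|F\|^q$. Hypercontractivity (O'Donnell, 2014, Chapter 10) states that $(\mathbb E^*|F|^q)^{1/q}\lesssim\|F\|_*$ for scalar polynomials, with a constant depending only on $q$, the degree and $\min_t\pi_t$. Minkowski's inequality, applied to the sum of squared coordinates, extends this to vectors. ∎

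**Lemma 2.** *For every $\mathbb R^p$-valued set function $b$,*
$$
\mathbb E\,\mathcal I(b)^2\lesssim\sum_{k=n_1-2}^{n_1-1}\mathbb E_k\big[\|b\|^2+|\nabla b|^2\big],\qquad
|\mathbb E\,\mathcal I(b)|\lesssim n^{-1/2}\,\mathbb E\Big\|\sum_{i\in S}\{b(S)-b(S\setminus i)\}\Big\|.
$$

*Proof.* Let $f_i(R)=u_i'b(R)$. For $i\notin R$, let $\bar f_i(R)$ be $f_i(R)$ minus the average of $f_k(R)$ over $k\notin R$. Then
$$
n_1\mathcal I(b)=\sum_{i\in S,\,k\notin S}\{f_i(S\setminus i)-f_k(S)\}=(n_0+1)X_1-X_2,
$$
where
$$
X_1=\sum_{i\in S}\bar f_i(S\setminus i),\qquad X_2=\Big(\sum_{k\notin S}u_k\Big)'\sum_{i\in S}\{b(S)-b(S\setminus i)\}.
$$
Counting the pairs $(S,i)$ through $R=S\setminus i$ shows that $\mathbb EX_1=0$. Since $\|\sum_{k\notin S}u_k\|\le\sqrt n$, the mean bound follows. The same counting and Cauchy–Schwarz give $\mathbb EX_2^2\lesssim n^2\mathbb E_{n_1-1}|\nabla b|^2$. The diagonal part of $\mathbb EX_1^2$ is likewise $\lesssim\mathbb E_{n_1-1}\|b\|^2$.

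The off-diagonal part of $\mathbb EX_1^2$ equals $\binom n{n_1-2}\binom n{n_1}^{-1}\mathbb E_{n_1-2}\operatorname{tr}(N^2)$. Here $N$ is indexed by $R^c$, with $N_{ij}=\bar f_i(R\cup j)$ for $i\ne j$ and $N_{jj}=0$. Put $x_i=\bar f_i(R)$. Because $\mathbf 1'N=0$ and $\mathbf 1'x=0$,
$$
\operatorname{tr}(N^2)=\operatorname{tr}\{(N-x\mathbf 1')^2\}\le\|N-x\mathbf 1'\|_F^2 .
$$
Let $\Pi_j$ be the orthogonal projection onto vectors on $R^c$ that vanish at $j$ and sum to zero. Column $j$ of $N-x\mathbf 1'$ is
$$
\Pi_j\{f(R\cup j)-f(R)\}-(x-\Pi_jx).
$$
Its squared norm is at most $\|b(R\cup j)-b(R)\|^2+2x_j^2$. Summing over $j$ gives $\operatorname{tr}(N^2)\le|\nabla b|^2+2\|b\|^2$. ∎

**Lemma 3.** *Let $\|a\|=1$, $\mathbf 1'a=0$ and $L=a'\zeta$, and let $G$ be a scalar polynomial.*

*(a) $|\mathbb E[LG]-\mathbb E\,\partial_aG|\lesssim\|a\|_\infty\|G\|_*$.*

*(b) If $\|G\|_*\le1$, then $\sup_x|\mathbb P(L+G\le x)-\mathbb E\Phi(x-G)|\lesssim\|a\|_\infty+\|\partial_aG\|_*$.*

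*Proof.* For $i\in S$ and $k\notin S$, put $\Delta F=F(S)-F((S\setminus i)\cup k)$. Let $\langle\cdot\rangle=n^{-1}\sum_{i\in S,k\notin S}$. Reversing the swap shows that
$$
\mathbb E\langle\Delta F\,\Delta F'\rangle=2\,\mathbb E[F'\langle\Delta F\rangle] \tag{A.11}
$$
for any functions $F,F'$.

For a scalar polynomial, $\Delta F=\omega(\partial_iF-\partial_kF)+\omega^2\partial_i\partial_kF$. Let $\|\partial F\|$ and $\|\partial^2F\|$ be the Euclidean norms of the arrays of first and second derivatives. Summing over $i$ and $k$, and using $\sum_{i\in S}a_i=L/\omega=-\sum_{k\notin S}a_k$, we get
$$
\langle\Delta F\rangle=\sum_i\zeta_i\partial_iF+O(\|\partial^2F\|),\qquad \langle(\Delta F)^2\rangle\lesssim\|\partial F\|^2+\|\partial^2F\|^2,
$$
$$
\tfrac12\langle\Delta L\,\Delta F\rangle=\partial_aF+\frac{\omega(\pi_0-\pi_1)}2\sum_i\zeta_ia_i\partial_iF+O\big(n^{-1/2}|L|\,\|\partial F\|+\|a\|_\infty\|\partial^2F\|\big).
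$$
In particular, $\langle\Delta L\rangle=L$. Since $n^{-1/2}\le\|a\|_\infty$, Lemma 1 gives
$$
\begin{gathered}
\mathbb E|\langle\Delta F\rangle|\lesssim\|F\|_*,\qquad \mathbb E[(1+|L|)\langle(\Delta F)^2\rangle]\lesssim\|F\|_*^2,\\
\mathbb E\big|\tfrac12\langle\Delta L\,\Delta F\rangle-\partial_aF\big|\lesssim\|a\|_\infty\|F\|_* .
\end{gathered}\tag{A.12}
$$
Part (a) follows from (A.11) and (A.12).

For (b), let $\varphi=\Phi'$ and consider Stein's function $f(l,y)=\Phi(l\wedge y)\{1-\Phi(l\vee y)\}/\varphi(l)$. Off the line $l=y$, its derivatives are
$$
f_l=lf+1\{l\le y\}-\Phi(y),\qquad f_y=\frac{\varphi(y)}{\varphi(l)}\big(1\{l>y\}-\Phi(l)\big).
$$
We use these formulas on the line as well. The bounds $|f|,|f_l|\le1$ are in Chen, Goldstein and Shao (2011, Lemma 2.3). The tail bound $\Phi(-|l|)\le e^{-l^2/2}$ gives $|f_y|\le e^{-(y^2-l^2)_+/2}$. Hence $|f_y|\le1$ and $|yf_y|\le1+|l|$.

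The function $f+(l-y)_+$ is continuously differentiable. Off the line, its second derivatives are $f+lf_l$, $lf_y-\varphi(y)$ and $-yf_y$, each bounded by $1+|l|$.

Put $X=L+G$, and evaluate $f$ and its derivatives at $(L,x-G)$. Note that $|\Delta L|\le2\omega\|a\|_\infty$ and
$$
\big|\Delta(X-x)_+-1\{X>x\}\Delta X\big|\le\Delta X\cdot\Delta1\{X>x\}.
$$
Taylor's theorem for $f+(l-y)_+$ therefore gives
$$
|\Delta f-f_l\Delta L+f_y\Delta G|\lesssim(1+|L|)\{(\Delta L)^2+(\Delta G)^2\}+\Delta X\cdot\Delta1\{X>x\}.
$$
By (A.11), $\mathbb E\langle\Delta X\cdot\Delta1\{X>x\}\rangle\le2\mathbb E|\langle\Delta X\rangle|$. So, by (A.12), the right side is $O(1)$ after applying $\mathbb E\langle\cdot\rangle$. Using (A.11), (A.12) and $\partial_aL=1$,
$$
\mathbb E[Lf]=\tfrac12\mathbb E\langle\Delta L\,\Delta f\rangle=\mathbb Ef_l-\mathbb E[f_y\,\partial_aG]+O(\|a\|_\infty).
$$
Since $\mathbb E[f_l-Lf]=\mathbb P(X\le x)-\mathbb E\Phi(x-G)$, Lemma 1(e) completes the proof. ∎

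## References

Aronow, P. M. and J. A. Middleton (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. *Journal of Causal Inference* 1.

Bayle, P., A. Bayle, L. Janson and L. Mackey (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems* 33.

Chang, H., J. A. Middleton and P. M. Aronow (2024). Exact bias correction for linear adjustment of randomized controlled trials. *Econometrica* 92.

Chen, L. H. Y., L. Goldstein and Q.-M. Shao (2011). *Normal Approximation by Stein's Method.* Springer.

Chiang, H. D., Y. Matsushita and T. Otsu (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469, revised version.

Freedman, D. A. (2008). On regression adjustments to experimental data. *Advances in Applied Mathematics* 40.

Kelley, A. and S. Wager (2026). Higher-order asymptotics of regression-adjusted estimators in randomized trials. arXiv:2610.32023.

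Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics* 7.

Lu, X., F. Yang and Y. Wang (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Minsky, M. and S. Papert (1969). *Perceptrons.* MIT Press.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Privault, N. (2008). Stochastic analysis of Bernoulli processes. *Probability Surveys* 5.

Shao, Q.-M. and Z.-S. Zhang (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Annals of Probability* 47.

Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

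Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis* 3.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Zhao, S., X. Wang, L. Liu and X. Zhang (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.
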